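\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\proof}{\noindent\textbf{Proof.}\hspace{0.3cm}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Optimal dividends under absolute ruin when the credit interest approaches the discount rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dividend optimization in the compound Poisson model with credit and debit interest. We ask how much reserve the company keeps when the force of credit interest $r$ increases to the force of discount $\delta$. For every claim size distribution there is a critical premium rate, below which the highest barrier of the optimal band strategy stays bounded and above which it diverges. The critical rate is infinite for all heavy-tailed claims, and an optimal strategy then exists even for $r=\delta$. The critical rate is finite when the claims have a bounded mean excess function. Above it, no optimal strategy exists for $r=\delta$ and large reserves, and as $r\uparrow\delta$ the highest barrier stays within a bounded distance of the $(r/\delta)$-quantile of the size-biased present value of all claims. For bounded claims we determine the barrier up to an error that tends to zero.
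\end{abstract}

\noindent{\bf Key words} Absolute ruin, band strategy, heavy tails, mean excess function, perpetuity.

\medskip
\noindent{\bf Mathematics Subject Classification (2020)} 91G05; 93E20; 60E07

\section{Introduction}

An insurance company that maximizes its expected discounted dividends has to weigh the protection given by a reserve against the cost of keeping it. When the reserve earns interest at force $r$ and the shareholders discount at force $\delta$, the apparent cost is the spread $\delta-r$. This spread may well be small, and it is natural to ask how the optimal reserve depends on it.

For compound Poisson claims, most of the literature concerns the shape of the optimal strategy. Band strategies were shown to be optimal by Gerber (1969), by Azcue and Muler (2005) in the presence of reinsurance, and by Albrecher and Thonhauser (2008) in the presence of interest. Conditions for a single barrier to suffice were given by Loeffen (2008) and Loeffen and Renaud (2010), and for reserve-dependent income by Hunting and Paulsen (2013) and Marciniak and Palmowski (2016).

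Zhu (2013) treated a company that earns credit interest on a positive reserve, pays debit interest on a negative one, and operates until absolute ruin. Under the assumption $r<\delta$, that paper proves that a band strategy is optimal and that everything above some finite level is paid out. The argument bounds this level by a quantity of order $1/(\delta-r)$. A strict inequality is also assumed in the investment model of Azcue and Muler (2010), who show that the value is infinite when it is reversed. The growth condition of Marciniak and Palmowski (2016) excludes $r=\delta$ as well.

More is known for diffusions. Shreve, Lehoczky and Gaver (1984) allow the slope of the drift to reach the discount rate, and find that an optimal strategy may fail to exist. Cai, Gerber and Yang (2006) study optimal barriers in the Brownian model with credit and debit interest. In Brownian models of corporate cash, such as that of D\'ecamps, Mariotti, Rochet and Villeneuve (2011), the spread is what stops a profitable firm from accumulating cash forever. To our knowledge, the limit $r\uparrow\delta$ has not been analysed for a general claim size distribution.

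In this paper we analyse it in the model of Zhu (2013). Let $b_r$ be the highest barrier of the optimal strategy. We show that $b_r=O(\log\frac1{\delta-r})$ for every claim size distribution, and that a critical premium rate $p^*$ separates two kinds of behaviour. If the premium rate $p$ is below $p^*$, then $b_r$ stays bounded. This is the case for \emph{every} premium rate when the claims have no exponential moment. The reason is limited liability: a retained reserve can be lost to a claim that would have ruined the company anyway. If $p>p^*$, then $b_r\to\infty$. To describe the divergence, let $Z$ be the present value at force $\delta$ of all future claims, and define $q_r$ by
\begin{equation}
\E[Z;\,Z\le q_r]=\frac r\delta\,\E[Z].\label{q}
\end{equation}
For $p>p^*$ we prove that $b_r=q_r+O(1)$ when the mean excess function of the claims is bounded, and that
\[
b_r+\frac p\delta=q_r+o(1)
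\]
when the claims are bounded. No density is assumed, and the number of bands need not be known. The use of $Z$ in ruin problems with interest goes back to Gerber (1971) and Harrison (1977). Our main step is a lower bound, in terms of $Z$, for the loss caused by any barrier of the optimal strategy. We obtain it by comparing two premium rates.

Section 2 sets up the problem and extends the band structure to $r=\delta$. Section 3 contains the estimates for the value function and introduces $p^*$. The main results are Theorems \ref{exist}--\ref{main} in Section 4. Section 5 concludes, and three technical proofs are given in the appendix.

\section{The model and the optimization problem}

The claims $U_1,U_2,\dots$ are strictly positive, independent and distributed as $U$, with distribution function $F$, tail $\bar F=1-F$ and mean $\mu\in(0,\infty]$. They occur at the epochs $S_1<S_2<\cdots$ of an independent Poisson process with rate $\lambda$. We put $Y_t=\sum_{S_i\le t}U_i$ and use the completed filtration of $Y$. The premium rate is $p>0$. The forces of credit interest, discount and debit interest satisfy
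\[
0<r\le\delta<\alpha .
\]
We write
\[
\eps=\delta-r,\qquad \rho=\lambda+\delta,\qquad d=\frac p\alpha,\qquad c(x)=p+rx^+-\alpha x^- .
\]

A dividend strategy is an adapted, nondecreasing, right-continuous process $L$ with $L_{0-}=0$. Its continuous part is $L^c$. The controlled reserve and the time of absolute ruin are
\[
R_t=x+\int_0^tc(R_s)\dif s-Y_t-L_t,\qquad T=\inf\{t\ge0:R_t\le-d\},
\]
with $R_{0-}=x$. A strategy is admissible if $\Delta L_t\le(R_{t-}-\Delta Y_t+d)^+$ for $t\le T$. Thus a dividend may take the reserve down to the critical value $-d$, but only a claim can take it lower. Define
\[
V_L(x)=\E_x\int_{[0,T]}e^{-\delta t}\dif L_t,\qquad V(x)=\sup_LV_L(x),
\]
where the supremum is over admissible strategies, so that $V=0$ on $(-\infty,-d]$. For $r<\delta$ this is the problem of Zhu (2013), written with right-continuous paths. We add a subscript, as in $V_r$ and $V_\delta$, when the value of $r$ matters. We put $\tau_y=\inf\{t\ge0:R_t<y\}$. Terms with a factor $e^{-\delta\tau}$ are zero on $\{\tau=\infty\}$.

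\begin{Lemma}\label{basic}
$V$ is continuous on $\mathbb R$. The function $h(x)=V(x)-x$ is nondecreasing on $[-d,\infty)$, and $d\le h\le p/\delta$ there.
\end{Lemma}
\proof An immediate payment gives $V(y)\ge V(x)+y-x$ for $y>x\ge-d$. Let $w(x)=(p/\delta)((1+x/d)^+)^{\delta/\alpha}$ for $x\le0$ and $w(x)=x+p/\delta$ for $x\ge0$. On $(-d,\infty)$ we have $w'\ge1$ and $cw'\le\delta w$. Hence $\int_{[0,t]}e^{-\delta s}\dif L_s+e^{-\delta t}w(R_t)$ is nonincreasing up to $T$, and $V\le w$. This gives the upper bound and the continuity at $-d$. Waiting for the reserve to rise from $x>-d$ to $y$ gives $V(x)\ge\exp(-\rho\int_x^y\dif u/c(u))V(y)$, and continuity on $(-d,\infty)$ follows. \qed

If $r<\alpha\le\delta$, the same argument with $w(x)=(x+d)^+$ shows that it is optimal to pay $x+d$ at once. This is why we assume $\alpha>\delta$.

We use the Dynamic Programming Principle in the following form. For every admissible $L$ and every stopping time $\tau\le T$,
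\begin{equation}
V_L(x)\le\E_x\Big[\int_{[0,\tau]}e^{-\delta t}\dif L_t+e^{-\delta\tau}V(R_\tau)\Big]\le V(x).\label{dpp}
\end{equation}
See Azcue and Muler (2005) and Zhu (2013, Section 3). The standard proof conditions at $\tau$ and pastes nearly optimal strategies chosen on a grid of initial reserves. It needs only Lemma \ref{basic}, so it also covers $r=\delta$.

As in Zhu (2013), put
\[
\G(x)=c(x)-\rho V(x)+\lambda\E V(x-U),\qquad \A=\{x\ge-d:\G(x)=0\}.
\]
The function $\G$ is continuous, so $\A$ is closed. It contains $-d$.

\begin{Definition}\rm
For $x\ge-d$ let
\[
z(x)=\min\{z\ge-d:h(z)=h(x)\},\qquad a(x)=\inf\big(\A\cap[z(x),\infty)\big)\le\infty .
\]
A point $x$ is \emph{minimal} if $z(x)=x$. A \emph{barrier} is a minimal point of $\A$. Let
\[
b=b_r=\inf\{x\ge-d: h\text{ is constant on }[x,\infty)\}\le\infty .
\]
The band strategy $L^*$ acts as follows at time $0$ and after each claim, if the reserve is then $x>-d$. It pays $x-z(x)$ at once, pays nothing until the reserve reaches $a(x)$, and then pays at rate $c(a(x))$.
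\end{Definition}

For $r<\delta$ the next lemma is essentially Lemma 4.1 and Theorem 4.2 of Zhu (2013). The appendix gives a proof that includes $r=\delta$.

\begin{Lemma}\label{band}
(i) $\G\le0$. If $z(x)<x$, then $z(x)$ is a barrier.

(ii) Let $x\notin\A$ be minimal. Then all points of $[x,a(x))$ are minimal, and on this interval $h$ is continuously differentiable with $ch'=-\G>0$. If $a(x)<\infty$, then $a(x)$ is a barrier.

(iii) For $L=L^*$ and bounded $\tau$, the second inequality in \eqref{dpp} is an equality.

(iv) If $b<\infty$, then $b$ is the highest barrier and $L^*$ is optimal. This is the case whenever $\limsup_{x\to\infty}\G(x)<0$.
\end{Lemma}

Since $V(x)-V(x-U)\ge U\wedge(x+d)$, we have
\begin{equation}
-\G(x)\ge\eps x+\delta h(x)+\lambda\E[U\wedge(x+d)]-p,\qquad x\ge0.\label{G}
\end{equation}
In particular, for $r<\delta$ the strategy $L^*$ is optimal and $b_r\le p/\eps$.

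\section{The value function}

In this section $\mu<\infty$. Put
\[
K=\frac{p-\lambda\mu}\delta,\qquad \kappa=K-d,\qquad \varphi(x)=x+K-V(x),\quad x\in\mathbb R .
\]
The quantity $x+K$ is the reserve plus the expected present value of all premiums less all claims. Thus $\varphi$ is the loss of the shareholders relative to this benchmark, and it may be negative. By Lemma \ref{basic}, $\varphi$ is bounded and nonincreasing on $[-d,\infty)$. Also $\varphi(x)\le\kappa\wedge(x+K)$ for all $x$, with equality for $x\le-d$.

Let $Z=\sum_ie^{-\delta S_i}U_i$, so that $\E Z=\lambda\mu/\delta$. This variable is unbounded. We can write $Z=e^{-\delta S_1}(U_1+Z')$, where $Z'$ is a copy of $Z$ independent of $(S_1,U_1)$. Hence $Z$ has no atoms, and $\pr(Z<y)>0$ for all $y>0$. Define
\begin{gather*}
\pi(x)=\pr(Z>x+p/\delta),\qquad m(x)=\E(Z-x-p/\delta)^+,\\
n(x)=\E[Z;\,Z>x+p/\delta]=m(x)+(x+p/\delta)\pi(x).
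\end{gather*}
These functions are positive, continuous and nonincreasing, they vanish at $+\infty$, and $m'=-\pi$.

If $\dif X_t=(p+\delta X_t)\dif t-\dif Y_t$ and $X_0=x$, then $e^{-\delta t}m(X_t)$ is the conditional expectation of $(Z-x-p/\delta)^+$ at time $t$. It is therefore a martingale, and
\begin{equation}
(p+\delta x)m'(x)+\lambda\E[m(x-U)-m(x)]-\delta m(x)=0,\qquad x\in\mathbb R.\label{harm}
\end{equation}
Equivalently,
\begin{equation}
\delta n(x)=\lambda\int_0^\infty\bar F(u)\pi(x-u)\dif u ,\label{steutel}
\end{equation}
which is the classical size-bias equation of an infinitely divisible law (Steutel and van Harn, 2004). Keeping only $u>x$ in the integral, we get
\begin{equation}
\lambda\pi(0)\,\E(U-x)^+\le\delta n(x),\qquad x\ge0.\label{stoploss}
\end{equation}

\begin{Lemma}\label{ident}
Let $L$ be admissible, $x>-d$, and let $\tau\le T$ be a stopping time. Then
\begin{equation}
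\varphi(x)\le\E_x\Big[\int_0^\tau e^{-\delta t}\big(\eps R_t^++(\alpha-\delta)R_t^-\big)\dif t+e^{-\delta\tau}\varphi(R_\tau)\Big],\label{loss}
\end{equation}
with equality for $L=L^*$. If $x\ge0$ and $\tau\le\tau_0$, then
\begin{align}
\E_x[e^{-\delta\tau}m(R_\tau)]=m(x)&+\E_x\int_0^\tau e^{-\delta t}\pi(R_t)(\eps R_t\dif t+\dif L^c_t)\nonumber\\
&+\E_x\sum_{t\le\tau}e^{-\delta t}\big(m(R_t)-m(R_t+\Delta L_t)\big).\label{mid}
\end{align}
\end{Lemma}
\proof First let $\tau$ be bounded. We have $p+\delta x-c(x)=\eps x^++(\alpha-\delta)x^-$, and $Y_t-\lambda\mu t$ is a martingale. Integration by parts gives
\[
x+K=\E_x\Big[\int_{[0,\tau]}e^{-\delta t}\dif L_t+\int_0^\tau e^{-\delta t}\big(\eps R_t^++(\alpha-\delta)R_t^-\big)\dif t+e^{-\delta\tau}(R_\tau+K)\Big].
\]
Subtracting \eqref{dpp} yields \eqref{loss}, with equality for $L^*$ by Lemma \ref{band}(iii). Formula \eqref{mid} follows from the chain rule, compensation of the claims and \eqref{harm}.

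For general $\tau$, apply this to $\tau\wedge t$ and let $t\to\infty$. The integrals and the sum converge monotonically. The terminal terms are dominated by a constant plus $Z$, because $\varphi$ and $m$ are bounded on $[-d,\infty)$ and $1$-Lipschitz below $-d$. \qed

\begin{Lemma}\label{upper}
Let $C_0=\kappa^+/m(0)$ and $0\le x\le y$. Let $R$ be the reserve under the strategy that pays nothing below $y$ and pays at rate $c(y)$ at $y$. Then
\begin{equation}
\varphi(x)\le\frac{\eps y}\delta+C_0\Big(m(x)+n(y)+\eps\,\E_x\int_0^{\tau_0}e^{-\delta t}R_t\pi(R_t)\dif t\Big).\label{up}
\end{equation}
The last expectation is at most $\E Z/\delta$. Moreover, $\varphi_\delta\le C_0m$ on $[0,\infty)$.
\end{Lemma}
\proof Use \eqref{loss} and \eqref{mid} with $\tau=\tau_0$, noting that $\varphi(R_{\tau_0})\le\kappa\le C_0m(R_{\tau_0})$. The dividends contribute at most $\pi(y)c(y)/\delta\le n(y)$ to \eqref{mid}. This proves \eqref{up}. Markov's inequality gives $x\pi(x)\le\E Z$. For $r=\delta$, let $y\to\infty$. \qed

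It follows that
\[
\Theta(p)=-\lim_{x\to\infty}\varphi_\delta(x)\ge0 .
\]
This is the net gain that a very rich company draws from limited liability when $r=\delta$. The next lemma shows that it can vanish only for light tails.

\begin{Lemma}\label{tail}
If $\Theta(p)=0$, there are positive constants $M,C,\gamma$ such that
\begin{equation}
m(x)\le M\pi(x)\le\frac{M\,n(x)}{x+p/\delta},\qquad n(x+t)\le Ce^{-\gamma t}n(x)\qquad(x,t\ge0).\label{decay}
\end{equation}
In particular, $\E e^{\theta U}<\infty$ for some $\theta>0$.
\end{Lemma}
\proof Take $r=\delta$, $L=0$ and $\tau=\tau_0$. We have $\varphi\ge0$ on $[-d,\infty)$, so $K\ge d$, and \eqref{loss} gives $\E_x[e^{-\delta\tau}(R_\tau+K)]\ge0$. By \eqref{mid} and the Lipschitz property of $m$,
\[
m(x)=\E_x[e^{-\delta\tau}m(R_\tau)]\le\E_x[e^{-\delta\tau}(m(0)-R_\tau)]\le(m(0)+K)\pr_x(\tau<\infty).
\]
We bound the last probability as in Harrison (1977). On $\{\tau<\infty\}$,
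\[
Z-x-p/\delta=e^{-\delta\tau}(Z'-R_\tau-p/\delta),
\]
where $Z'$ is a copy of $Z$ independent of the past. Since $R_\tau\le0$, we get $\pi(x)\ge\pi(0)\pr_x(\tau<\infty)$. Hence $m\le M\pi$ on $[0,\infty)$, with $M=(m(0)+K)/\pi(0)$.

As $m'=-\pi$, it follows that $m(x+t)\le e^{-t/M}m(x)$. For $t\ge1$ we obtain
\[
\pi(x+t)\le m(x+t-1)\le Me^{-(t-1)/M}\pi(x).
\]
Together with $(x+p/\delta)\pi(x)\le n(x)\le(x+p/\delta+M)\pi(x)$, this proves \eqref{decay} with $\gamma=1/(2M)$. The last assertion follows from \eqref{stoploss}. \qed

We next compare different parameters. Let $0<p'<p$ and $s=(p-p')/\delta$. Let $\widetilde V(x)$ be the value at $x+s$ of the problem with premium rate $p'$ and $r=\delta$. The shift by $s$ leaves the benchmark $x+K$ unchanged, so the loss in that problem is $\widetilde\varphi(x)=x+K-\widetilde V(x)$.

\begin{Lemma}\label{comp}
(i) $V_r\le V_\delta$, and $\liminf_{r\uparrow\delta}V_r(x+\eta)\ge V_\delta(x)$ for all $x$ and all $\eta>0$.

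(ii) The function $D=\widetilde V-V_\delta$ is nonnegative on $\mathbb R$ and strictly positive on $[-d,\infty)$. If $R$ is a controlled reserve for the parameters $(p,r)$, then up to time $T$ the process $R+s$ is a controlled reserve for $(p',\delta)$.
\end{Lemma}
The proof is in the appendix. Part (ii) shows that $\Theta$ is nonincreasing.

\begin{Definition}\rm
The \emph{critical premium rate} is $p^*=\sup\{p>0:\Theta(p)>0\}$. If $\mu=\infty$, we put $p^*=\infty$. The claims are \emph{heavy-tailed} if $\E e^{\theta U}=\infty$ for all $\theta>0$. The supremum of the mean excess function is
\[
\bar e=\sup\big\{\E[U-v\mid U>v]: v\ge0,\ \bar F(v)>0\big\}.
\]
\end{Definition}
The rate $p^*$ depends only on $\alpha,\delta,\lambda$ and $F$. We have $\Theta(p)>0$ for $p<p^*$ and $\Theta(p)=0$ for $p>p^*$. The condition $\bar e<\infty$ holds, for example, for bounded, gamma and phase-type claims.

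\begin{Theorem}\label{pstar}
If the claims are heavy-tailed, then $p^*=\infty$. In general,
\[
\frac{\alpha\lambda\mu}{\alpha-\delta}\le p^*\le\frac{\alpha(\lambda\mu+\delta\bar e)}{\alpha-\delta}.
\]
\end{Theorem}
\proof The first statement follows from Lemma \ref{tail}. Note that $\delta\kappa=p(\alpha-\delta)/\alpha-\lambda\mu$. Since $\Theta(p)\ge-\kappa$, the lower bound holds.

For the upper bound it suffices to show that $\kappa\ge\bar e$ implies $\Theta(p)=0$. Take $r=\delta$ and $L=L^*$, and let $O=-d-R_T\ge0$. By the compensation formula,
\begin{align*}
\E_x[e^{-\delta T}O]&=\lambda\E_x\int_0^Te^{-\delta t}\int_0^\infty(u-R_t-d)^+\dif F(u)\,\dif t\\
&\le\bar e\,\lambda\E_x\int_0^Te^{-\delta t}\bar F(R_t+d)\dif t\le\bar e\,\E_xe^{-\delta T}.
\end{align*}
The equality case of \eqref{loss} now gives $\varphi_\delta(x)\ge\E_x[e^{-\delta T}(\kappa-O)]\ge0$ for all $x>-d$. \qed

Lemma \ref{upper} charges a barrier at $y$ a multiple of $n(y)$. The following lemma is the matching lower bound. The difficulty is that the loss at ruin has no fixed sign. Subtracting $\widetilde\varphi$ removes it.

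\begin{Lemma}\label{lower}
Let $p>p^*$. Then $\varphi_\delta>0$ on $[-d,\infty)$. Suppose also that $\bar e<\infty$, and put $\ell=2\bar e$. There is a constant $c_1>0$ such that, for every $r\in(0,\delta]$ and every barrier $a\ge\ell$, the reserve under $L^*$ satisfies
\begin{equation}
\varphi_r(a)\ge\eps\,\E_a\int_0^{\tau_\ell}e^{-\delta t}R_t\dif t+c_1\big(n(a)+\E_ae^{-\delta\tau_\ell}\big).\label{low}
\end{equation}
\end{Lemma}
\proof Fix $p'\in(p^*,p)$. Since $\Theta(p')=0$, we have $\widetilde\varphi\ge0$ on $[-d,\infty)$. Hence $\varphi_\delta=\widetilde\varphi+D>0$ there.

Write $\tau=\tau_\ell$. Apply \eqref{loss}, with the parameters $(p',\delta)$, to $R+s$. This process is positive before $\tau$, so $0\le\widetilde\varphi(a)\le\E_a[e^{-\delta\tau}\widetilde\varphi(R_\tau)]$. Also $\varphi_r\ge\widetilde\varphi+D$. The equality case of \eqref{loss} therefore gives
\begin{equation}
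\varphi_r(a)-\eps\,\E_a\int_0^\tau e^{-\delta t}R_t\dif t\ge\E_a[e^{-\delta\tau}D(R_\tau)]\ge I\min_{[-d,\ell]}D,\label{l1}
\end{equation}
where $I=\E_a[e^{-\delta\tau};R_\tau\ge-d]$. The minimum is positive and does not depend on $r$.

Let $J=\lambda\E_a\int_0^\tau e^{-\delta t}\bar F(R_t-\ell)\dif t$. For $x\ge\ell$, Markov's inequality gives
\[
\bar F(x)\le\ell^{-1}\E(U-x+\ell)^+\le\tfrac12\bar F(x-\ell).
\]
A claim of size in $(x-\ell,x]$, arriving at reserve $x$, triggers $\tau$ and leads to $R_\tau\ge-d$. So $I\ge J/2$ by compensation. On the other hand, $R_\tau<-d$ can only be caused by a claim, and
\[
\E[m(x-U);\,U>x-\ell]\le(m(\ell)+\bar e)\bar F(x-\ell)
\]
because $m$ is $1$-Lipschitz. Using compensation again,
\begin{equation}
\E_a[e^{-\delta\tau}m(R_\tau)]\le m(-d)I+(m(\ell)+\bar e)J\le\big(m(-d)+2m(\ell)+2\bar e\big)I.\label{l2}
\end{equation}

The left side of \eqref{l2} is at least $m(\ell)\E_ae^{-\delta\tau}$. Moreover, the reserve stays at $a$ until $S_1\le\tau$, while dividends are paid at rate $p+ra$. Keeping only this period in \eqref{mid} gives
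\[
\E_a[e^{-\delta\tau}m(R_\tau)]\ge m(a)+\frac{(p+\delta a)\pi(a)}\rho\ge\frac\delta\rho\,n(a).
\]
These two lower bounds, with \eqref{l1} and \eqref{l2}, prove \eqref{low}. \qed

\section{The optimal dividend strategy}

We begin with the limiting problem, in which the reserve earns exactly the discount rate.

\begin{Theorem}\label{exist}
Let $r=\delta$.

(i) If $p<p^*$, then $b_\delta<\infty$ and the band strategy $L^*$ is optimal for every initial reserve. For heavy-tailed claims this holds for every premium rate.

(ii) If $\bar e<\infty$ and $p>p^*$, then no optimal strategy exists for any sufficiently large initial reserve.
\end{Theorem}
\proof (i) As $x\to\infty$, the right side of \eqref{G} tends to $\delta\Theta(p)>0$ if $\mu<\infty$, and to $\infty$ if $\mu=\infty$. Apply Lemma \ref{band}(iv) and Theorem \ref{pstar}.

(ii) By Lemmas \ref{upper}, \ref{tail} and \ref{lower}, a barrier $a\ge\ell$ satisfies
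\[
c_1n(a)\le\varphi(a)\le C_0m(a)\le\frac{C_0M\,n(a)}{a+p/\delta}.
\]
So the set of barriers is bounded. Since $\varphi$ is positive and tends to $0$, there are arbitrarily large minimal points. Choose a minimal point $x_1>0$ above all barriers. By Lemma \ref{band}(ii), $a(x_1)=\infty$ and $ch'=-\G>0$ on $[x_1,\infty)$.

Suppose that $L$ is optimal for some $x>x_1$, and let $\tau=\tau_{x_1}\wedge t$. By the chain rule and compensation, the middle term of \eqref{dpp} equals
\[
V(x)-\E_x\Big[\int_0^\tau e^{-\delta u}h'(R_u)\dif L_u^c+\sum_{u\le\tau,\ \Delta L_u>0}e^{-\delta u}\big(h(R_u+\Delta L_u)-h(R_u)\big)\Big].
\]
By optimality the last expectation is zero for every $t$. Thus nothing is paid before $\tau_{x_1}$, and no lump sum is paid at $\tau_{x_1}$ from a level above $x_1$.

On the event $\{Z<x-x_1\}$, the reserve without dividends satisfies
\[
e^{-\delta t}(R_t+p/\delta)\ge x+p/\delta-Z>x_1+p/\delta\qquad\text{for all }t.
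\]
On this event, therefore, $\tau_{x_1}=\infty$, $L\equiv0$ and $e^{-\delta t}V(R_t)\ge x_1$. Apply the second inequality of \eqref{dpp} at $t\wedge T$ and let $t\to\infty$. This gives
\[
V(x)\ge V_L(x)+x_1\pr(Z<x-x_1)>V_L(x),
\]
a contradiction. \qed

From now on $r\uparrow\delta$ with all other parameters fixed, and constants do not depend on $r$.

\begin{Theorem}\label{dich}
The following statements hold for every claim size distribution.

(i) If $p<p^*$, and in particular if the claims are heavy-tailed, then $b_r=O(1)$.

(ii) If $p>p^*$, then $b_r\to\infty$.

(iii) For every $p$, $b_r=O\big(\log\frac1{\delta-r}\big)$.
\end{Theorem}
\proof If $\mu=\infty$, then \eqref{G} gives $\lambda\E[U\wedge(b_r+d)]\le p$ whenever $b_r\ge0$. So $b_r$ is bounded. Now let $\mu<\infty$. Then $\varphi_r(b_r)$ is the minimum of $\varphi_r$ on $[-d,\infty)$, and \eqref{G} gives
\begin{equation}
\eps b_r\le\delta\varphi_r(b_r)+\lambda\E(U-b_r-d)^+\qquad\text{if }b_r\ge0.\label{top}
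\end{equation}

Suppose that $\Theta(p)>0$. By Lemma \ref{comp}(i), $\limsup_{r\uparrow\delta}\varphi_r(b_r)\le-\Theta(p)$. Hence, for $r$ near $\delta$, either $b_r<0$ or $\lambda\E(U-b_r-d)^+\ge\delta\Theta(p)/2$. So $b_r$ is bounded. This proves (i), and (iii) in this case.

Suppose that $\Theta(p)=0$. Let $q_r$ be the smallest solution of \eqref{q} and put $y_r=q_r-p/\delta$. Then
\begin{equation}
n(y_r)=\eps\,\E Z/\delta.\label{yr}
\end{equation}
Thus $y_r\to\infty$, and $y_r=O(\log(1/\eps))$ by \eqref{decay}. Take $y=y_r$ in \eqref{up}, and use the monotonicity of $\varphi_r$ for $x>y_r$. For $r$ near $\delta$ and some constant $C_1$, we get
\begin{equation}
\varphi_r(x)\le\frac{\eps y_r}\delta+C_1\big(m(x)+\eps\big),\qquad x\ge0.\label{up2}
\end{equation}
Letting $x\to\infty$ gives $\varphi_r(b_r)\le\eps y_r/\delta+C_1\eps$. If $b_r\ge y_r$, the last term of \eqref{top} is $O(\eps)$ by \eqref{stoploss} and \eqref{yr}. Therefore
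\begin{equation}
b_r\le y_r+O(1),\label{bup}
\end{equation}
which completes the proof of (iii).

Finally, $\varphi_\delta(b_r)\le\varphi_r(b_r)\le\eps y_r/\delta+C_1\eps\to0$. If $p>p^*$, then $\varphi_\delta$ is positive and nonincreasing on $[-d,\infty)$, and (ii) follows. \qed

We now show that \eqref{bup} is sharp.

\begin{Theorem}\label{main}
Suppose that $\bar e<\infty$ and $p>p^*$, and let $q_r$ be the smallest solution of \eqref{q}.

(i) As $r\uparrow\delta$,
\[
b_r=q_r+O(1).
\]
Moreover, there are constants $x_1$ and $C$ such that, for $r$ near $\delta$, the optimal strategy $L^*$ pays no dividends while the reserve is in $[x_1,q_r-C]$.

(ii) Uniformly in $x\ge b_r$, with $T$ the time of ruin under $L^*$,
\[
V_r(x)=x+\frac{p-\lambda\mu-(\delta-r)q_r}\delta+O(\delta-r),\qquad \E_xe^{-\delta T}=O(\delta-r).
\]

(iii) If the claims are bounded, then
\[
b_r=q_r-\frac p\delta+o(1).
\]
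\end{Theorem}

Part (iii) needs one more fact about $Z$, which is proved in the appendix.

\begin{Lemma}\label{rapid}
If the claims are bounded, then $n(x+\eta)/n(x)\to0$ as $x\to\infty$, for every $\eta>0$.
\end{Lemma}

\noindent\textbf{Proof of Theorem \ref{main}.} (i) By \eqref{decay} we can choose $x_0\ge\ell$ such that $C_1m\le c_1n/2$ on $[x_0,\infty)$. Combining \eqref{low} and \eqref{up2}, we find that every barrier $a\ge x_0$ satisfies
\begin{equation}
\frac{c_1}2\big(n(a)+\E_ae^{-\delta\tau_\ell}\big)\le\eps\Big(\frac{y_r}\delta+C_1-\E_a\int_0^{\tau_\ell}e^{-\delta t}R_t\dif t\Big).\label{key}
\end{equation}
Choose $x_1>x_0$ with $C_1m(x_1)<\varphi_\delta(x_0)$. Since $\eps y_r\to0$, two things hold for $r$ near $\delta$. First, by \eqref{key}, there is no barrier in $[x_0,x_1]$. Second, by \eqref{up2}, $\varphi_r(x_1)<\varphi_\delta(x_0)\le\varphi_r(x_0)$, so that $z(x_1)>x_0$.

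By Lemma \ref{band}(i), $x_1$ is then minimal and not in $\A$. Hence $a_r=a(x_1)$ is a barrier with $x_1<a_r\le b_r$. By Lemma \ref{band}(ii), $L^*$ pays nothing while the reserve is in $[x_1,a_r)$. Since $a_r$ is minimal, no dividend takes the reserve from $[a_r,\infty)$ to below $a_r$.

Start from a barrier $a\ge a_r$. By the preceding paragraph, $R_t\ge a_r-Y_t$ as long as $Y_t\le a_r-x_1$. Consequently $R_t\mathbf 1_{\{t<\tau_\ell\}}\ge a_r-x_1-Y_t$ for all $t$, and
\begin{equation}
\E_a\int_0^{\tau_\ell}e^{-\delta t}R_t\dif t\ge\frac{a_r-x_1}\delta-\frac{\lambda\mu}{\delta^2}.\label{carry}
\end{equation}
Substituting in \eqref{key}, we obtain positive constants $C_2,C_3$ with
\begin{equation}
n(a)+\E_ae^{-\delta\tau_\ell}\le C_2\,\eps\,(y_r-a_r+C_3).\label{key2}
\end{equation}
Take $a=a_r$ and put $t=y_r-a_r$. If $t\ge0$, then \eqref{yr}, \eqref{decay} and \eqref{key2} give
\[
\eps\,\E Z/\delta=n(a_r+t)\le Ce^{-\gamma t}C_2\,\eps\,(t+C_3).
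\]
So $t$ is bounded above. With \eqref{bup}, we have
\[
y_r-O(1)\le a_r\le b_r\le y_r+O(1),
\]
which proves (i).

(ii) From $x\ge b_r$ the strategy $L^*$ moves to $b_r$ at once, and $\varphi_r(x)=\varphi_r(b_r)$. We have seen that $\varphi_r(b_r)\le\eps y_r/\delta+C_1\eps$. By \eqref{low} and \eqref{carry}, $\varphi_r(b_r)\ge\eps y_r/\delta-O(\eps)$. This gives the first formula. The second follows from \eqref{key2} with $a=b_r$, since $T\ge\tau_\ell$.

(iii) Fix $\eta>0$. By \eqref{key2}, $n(a_r)=O(\eps)$. By \eqref{yr} and Lemma \ref{rapid}, $n(y_r-\eta)/\eps\to\infty$. Hence $b_r\ge a_r>y_r-\eta$ for $r$ near $\delta$.

For the other direction, apply \eqref{up} with $x=y=y_r+\eta$. Lemma \ref{rapid} gives $m(y)\le n(y)=o(\eps)$. Under the strategy of Lemma \ref{upper}, $R_t\ge y-Y_t$ for $t<\tau_0$. The function $x\pi(x)$ is bounded on $[0,\infty)$ and vanishes at infinity. So the expectation in \eqref{up} tends to $0$ by dominated convergence, and
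\[
\varphi_r(b_r)\le\varphi_r(y)\le\eps(y_r+\eta)/\delta+o(\eps).
\]
The last term of \eqref{top} is zero for $r$ near $\delta$. Therefore $b_r\le y_r+\eta+o(1)$. As $\eta$ is arbitrary, $b_r-y_r\to0$. \qed

\begin{Remark}\rm
The law of $Z$ is infinitely divisible with L\'evy density $\lambda\bar F(u)/(\delta u)$. For exponential claims it is the gamma law with shape $\lambda/\delta$ and scale $\mu$. For $p>p^*$, Theorem \ref{main} then gives
\[
b_r=\mu\log\frac1{\delta-r}+\frac{\lambda\mu}\delta\log\log\frac1{\delta-r}+O(1).
\]
If the claims have essential supremum $u_0<\infty$, then $-\log\pr(Z>y)\sim u_0^{-1}y\log y$ (Sato, 1999, Theorem 26.1). Hence, for $p>p^*$,
\[
b_r\sim u_0\,\frac{\log(1/(\delta-r))}{\log\log(1/(\delta-r))}.
\]
The debit interest affects $p^*$, but it does not appear in $q_r$. For bounded claims and $p>p^*$, its effect on the highest barrier disappears in the limit.
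\end{Remark}

\begin{Remark}\rm
Exponential moments alone do not make $p^*$ finite. The variable $Z_0=\sum_ie^{-\delta S_i}$ has all exponential moments. So, starting from $u_1=1$, we can choose $u_{k+1}\ge u_k+1$ with $\pr(u_kZ_0>u_{k+1}/8)\le e^{-u_{k+1}}$. Let $\pr(U=u_k)=e^{-u_k}$ for $k\ge2$, and put the remaining mass at $u_1$. Then $\E e^{U/2}<\infty$.

Write $u=u_{k+1}$. The claims of size at most $u_k$ contribute at most $u_kZ_0$ to $Z$. The contribution of the others has mean $O(ue^{-u})$. By Markov's inequality, $\pr(Z>u/4)=O(e^{-u})$. The first claim alone gives
\[
\E(Z-u/4)^+\ge\tfrac u4\,e^{-u}\,\pr(e^{-\delta S_1}\ge\tfrac12).
\]
Thus $m/\pi$ is unbounded for every $p$, and $p^*=\infty$ by Lemma \ref{tail}.
\end{Remark}

\section{Conclusion}

We have determined how the optimal reserve in the absolute ruin model responds when the spread between discount and credit interest vanishes. With heavy-tailed claims, or with a premium rate below $p^*$, limited liability is enough to keep the reserve bounded. With a bounded mean excess function and $p>p^*$, the highest barrier follows an explicit quantile of the size-biased present value of the claims, and the limiting problem has no optimal strategy for large reserves.

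Two cases are only partly settled. At $p=p^*$ we have proved only the logarithmic upper bound. For light-tailed claims with an unbounded mean excess function, Theorems \ref{exist}(i) and \ref{dich} apply, but we have not proved Theorems \ref{exist}(ii) and \ref{main}. The mean excess function of such claims must oscillate, since it can tend to infinity only for heavy tails.

\section*{APPENDIX}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Proof of Lemma \ref{band}.} Put $f(x)=\G(x)+\rho h(x)=c(x)-\rho x+\lambda\E V(x-U)$. Before the first claim, a controlled reserve follows a deterministic path $(x_u)$. We keep this path at $-d$ once it gets there, which is consistent with $c(-d)=0$.

Apply \eqref{dpp} at $t\wedge S_1\wedge T$ and take the supremum over $L$. A lump sum at $S_1$ cannot increase the middle term, because $h$ is nondecreasing. Conditioning on $S_1$ and integrating the dividends by parts, we get
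\begin{equation}
h(x)=\sup_{(x_u)}\Big\{\int_0^te^{-\rho u}f(x_u)\dif u+e^{-\rho t}h(x_t)\Big\}.\label{det}
\end{equation}
The constant path shows that $f\le\rho h$, that is, $\G\le0$.

We claim that at every minimal point $x>-d$ the right derivative of $h$ exists and
\begin{equation}
c(x)h'_+(x)=-\G(x).\label{der}
\end{equation}
Let $(\bar x_u)$ be the path without dividends. It dominates all other paths, and \eqref{det} gives
\[
h(x)\ge tf(x)+e^{-\rho t}h(\bar x_t)+o(t)\qquad(t\downarrow0).
\]
Fix $\eta\in(0,x+d)$. For small $t$, a path that visits $[-d,x-\eta]$ by time $t$ has $x_t\le x-\eta/2$. Its payoff in \eqref{det} is at most $h(x-\eta/2)+O(t)$, and $h(x-\eta/2)<h(x)$ by minimality. Such paths can therefore be dropped from the supremum, and
\[
h(x)\le t\max_{|y-x|\le\eta}f(y)+e^{-\rho t}h(\bar x_t)+o(t).
\]
Since $\bar x_t=x+c(x)t+o(t)$, letting $t\downarrow0$ and then $\eta\downarrow0$ proves \eqref{der}.

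(i) The point $z(x)$ is minimal. If $z(x)<x$, then $h$ is constant on $[z(x),x]$. So either $z(x)=-d$ or \eqref{der} applies with $h'_+(z(x))=0$. In both cases $z(x)\in\A$.

(ii) If some $y\in(x,a(x))$ were not minimal, then by (i) $z(y)$ would be a point of $\A$ in $[x,a(x))$. This is impossible, so \eqref{der} holds throughout $[x,a(x))$. A continuous function with a continuous right derivative is continuously differentiable. Since $h$ is strictly increasing on this interval, $a(x)$ is minimal if it is finite.

(iii) A lump sum paid by $L^*$ lowers $V$ by exactly the amount paid. While $L^*$ pays nothing, (ii) gives $cV'+\lambda\E V(\cdot-U)-\rho V=ch'+\G=0$. At a barrier $a$ the dividend rate is $c(a)$, and $c(a)+\lambda\E V(a-U)-\rho V(a)=0$. The reserve is bounded above on bounded time intervals. By the chain rule and compensation,
\[
\int_{[0,t\wedge T]}e^{-\delta u}\dif L^*_u+e^{-\delta(t\wedge T)}V(R_{t\wedge T})
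\]
is therefore a martingale with mean $V(x)$.

(iv) If $b<\infty$, then $z(x)=b$ for all $x>b$, so $b$ is the highest barrier. Under $L^*$ we have $R_t\le b$ for all $t\ge0$. Letting $t\to\infty$ in the martingale gives $V_{L^*}=V$.

Finally, suppose that $\limsup_{x\to\infty}\G(x)<0$ and $b=\infty$. Then $\A$ is bounded and there are arbitrarily large minimal points. By (ii), $h'(x)$ is at least a positive multiple of $1/(p+\delta x)$ for all large $x$. This contradicts the boundedness of $h$. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{comp}.} Suppose that a second model has the same claims, a drift at least $c$, and a critical value at most $-d$. Then it can reproduce any controlled reserve of the first model up to $T$, by paying the difference of the drifts as an extra dividend. Its value function is therefore at least as large.

(i) This observation gives $V_r\le V_\delta$. Next take a strategy $L$ for $r=\delta$ and initial reserve $x>-d$, and fix $t_0$. Its reserve $R$ is at most some constant $B>0$ on $[0,t_0]$. In the model with $r<\delta$, start from $x+\eta$ and pay the same dividends up to $t_0\wedge T$. The difference of the two reserves is absolutely continuous. Since $c$ is increasing, its derivative is at least $-\eps B$ while it is nonnegative. If $\eps Bt_0<\eta$, it stays positive, and so
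\[
V_r(x+\eta)\ge\E_x\int_{[0,t_0\wedge T]}e^{-\delta t}\dif L_t .
\]
Let $r\uparrow\delta$, then let $t_0\to\infty$, and take the supremum over $L$.

(ii) The function $\widetilde V$ is the value function for the drift $\widetilde c$ and the critical value $-\widetilde d$ given by
\[
\widetilde c(x)=p+\delta x-(\alpha-\delta)(x+s)^-,\qquad \widetilde d=d+(p-p')\Big(\frac1\delta-\frac1\alpha\Big)>d .
\]
We have $c_r(x)\le c_\delta(x)=p+\delta x-(\alpha-\delta)x^-\le\widetilde c(x)$, and the last inequality is strict for $x<0$. The observation above proves everything except the strict positivity of $D$.

The function $D$ is continuous, and it is positive on $(-\widetilde d,-d]$. Suppose that it has a zero above $-d$, and let $x_0$ be the smallest one. Take $r=\delta$. On an interval where $h$ is constant, $D$ is nondecreasing, because $\widetilde V(x)-x$ is. Hence $x_0$ is minimal. Before the first claim, the reserve under $L^*$ thus follows a continuous nondecreasing path $(x_t)$ from $x_0$ towards $a(x_0)$.

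Apply Lemma \ref{band}(iii) to $V_\delta$ and \eqref{dpp} to $\widetilde V$ along this path, at time $t\wedge S_1$. Subtraction gives
\[
0=D(x_0)\ge\int_0^te^{-\rho v}\big(\widetilde c(x_v)-c_\delta(x_v)+\lambda\E D(x_v-U)\big)\dif v+e^{-\rho t}D(x_t).
\]
Since $\widetilde c-c_\delta$ and $D$ are nonnegative and continuous, we conclude that $x_0\ge0$, that $D(x_t)=0$, and that $D(x_t-u)=0$ for all $t$ and all $u$ in the support of $F$.

For $u>0$ in the support, $x_0-u$ is a zero of $D$ below $x_0$, so $x_0-u\le-\widetilde d$. The continuous path $x_t-u$ of zeros cannot enter $(-\widetilde d,-d]$. Hence $x_t-u\le-\widetilde d$ for all $t$. It follows that $a=a(x_0)$ is finite, that $D(a)=0$, and that every claim arriving at reserve $a$ causes ruin. The equation $\G(a)=0$ then reads
\[
V_\delta(a)=\frac{p+\delta a}\rho=\frac{p'+\delta(a+s)}\rho .
\]
But the company with premium rate $p'$ can pay $a+s>0$ at once and then pay out its premiums until the first claim. Thus $\widetilde V(a)\ge a+s+p'/\rho>V_\delta(a)$, which contradicts $D(a)=0$. \qed

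\bigskip
\noindent{\bf Proof of Lemma \ref{rapid}.} Let $u_0$ be the essential supremum of $U$. By \eqref{steutel}, $Z$ has a density $g$, vanishing on $(-\infty,0]$, such that
\begin{equation}
y\,g(y)=\frac\lambda\delta\int_0^{u_0}\bar F(u)g(y-u)\dif u,\qquad y>0.\label{dens}
\end{equation}
The right side is the convolution of a bounded and an integrable function, so $g$ is continuous on $(0,\infty)$. If $g(y)=0$ for some $y>0$, repeated use of \eqref{dens} shows that $g=0$ on $(0,y)$. This contradicts $\pr(Z<y)>0$. Hence $g>0$ on $(0,\infty)$.

Put $\xi(y)=g(y-\eta)/g(y)$ for $y>\eta$. Comparing \eqref{dens} at $y-\eta$ and at $y$ gives
\[
\xi(y)\ge\frac y{y-\eta}\min_{[y-u_0,\,y]}\xi,\qquad y>u_0+\eta .
\]
For large $k$, let $\xi_k>0$ be the minimum of $\xi$ on $[ku_0,(k+1)u_0]$. At a point where it is attained, the last inequality yields
\[
\xi_k\ge\Big(1+\frac\eta{(k+1)u_0}\Big)\min(\xi_{k-1},\xi_k).
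\]
The factor exceeds $1$, so the minimum on the right is $\xi_{k-1}$. The product of these factors diverges, and therefore $\xi(y)\to\infty$. Finally, with $y=x+\eta+p/\delta$,
\[
n(x)=\int_y^\infty(v-\eta)g(v-\eta)\dif v\ge\Big(1-\frac\eta y\Big)\Big(\inf_{v\ge y}\xi(v)\Big)\,n(x+\eta),
\]
which proves the lemma. \qed

\end{document}
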